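# A Folk Theorem for Truthful Auctions with Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider repeated single-item auctions in which bidders have persistent values, use no-regret algorithms, and never overbid. Aggarwal et al. (2024) showed that a little randomization lets a truthful auction recover Myerson's revenue from such bidders. We show that truthful auctions can do far more, provided the algorithms treat bids with identical payoff histories alike. Multiplicative weights has this property, and so does the standard no-swap-regret algorithm.

Our first result is a folk theorem. With three or more bidders, finitely many values and a fine bid grid, one fixed *deterministic* truthful auction approximately implements any individually rational choice of winners and prices. With two bidders, we characterize what lotteries over such auctions implement. In both cases the auctioneer can extract nearly the *entire welfare*.

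Next, we consider values with a density. We show that Myerson's revenue can be strictly beaten for every regular i.i.d. prior with a positive continuous density. For non-increasing densities and a fixed number $n$ of bidders, the largest possible gain is a factor $\Theta(\log^{n-1}\Gamma)$, where $\Gamma$ is the ratio of total expected value to Myerson's revenue. With two bidders, randomized auctions can beat all deterministic truthful auctions by an unbounded factor. Finally, against $O(\log(1/\varepsilon))$ multiplicative-weights bidders with smooth priors, a grid and a horizon of polynomial size suffice to extract the welfare up to $\varepsilon$.

## 1 Introduction

Two facts organize the theory of single-item auctions. A truthful allocation rule must be monotone, and it determines the payments. For independent values, these facts cap the auctioneer's revenue at that of the optimal auction of Myerson (1981).

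Bids in online markets are increasingly placed by learning algorithms, and these need not bid truthfully even when it is a dominant strategy. Kolumbus and Nisan (2022) proved that when two multiplicative-weights bidders meet repeatedly in a second-price auction, the loser keeps underbidding. Aggarwal, Gupta, Perlroth and Velegkas (2024) extended this to general deterministic truthful auctions with two bidders. They also gave a remedy: occasionally running a strictly truthful auction teaches everyone to bid their value, which restores Myerson's revenue.

That work takes the outcome with rational bidders as its goal, and it compares the revenue of randomized auctions only with that of second-price auctions with reserves. Two basic questions remain. What can a truthful auction achieve when the bidders learn? How much of it requires randomization?

We show that, with three or more learning bidders, neither of the two classical facts constrains the long-run outcome, even for deterministic auctions. We use the model of the two papers above: values are persistent, feedback is full, and nobody overbids. Our auctions are the same in every round and keep no record of past bids. In place of the mean-based assumption, we assume that the algorithms are *symmetric*: two bids that have earned the same utility in every past round are played with the same probability.

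### 1.1 Our Results and Techniques

**A Folk Theorem.** Fix a finite set of possible values. A *target* names a winner, and a price below the winner's value, for each value profile. It need not be monotone. In Section 3 we prove the following for a sufficiently fine bid grid.

- With $n\ge3$ bidders, every target is reached in a $1-\varepsilon$ fraction of the rounds by a deterministic truthful auction.
- With two bidders, a target can be reached by lotteries over such auctions if and only if it satisfies a simple no-crossing condition.

In particular, for every $n\ge 2$, a truthful auction can earn $\max_i v_i-\varepsilon$ per round at every value profile.

The idea is to use the learners as the auctioneer's memory. Consider a bidder with value $0.5$. Occasionally offer it the item at price $0.49$ and, only when its opponent bids high, also at price $0.4999$. It ends up bidding uniformly in $(0.49,0.5]$ or in $(0.4999,0.5]$, according to the opponent's value. A single one of its bids now reveals that value with small error, and the opponent can be charged accordingly. No bidder's price depends on its own current bid, so the auction is truthful.

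With three bidders, the random choice of when to make these offers can be read from the last digits of the bids. All bidders, including the losers, then converge to nearly truthful bids in a deterministic auction.

**Revenue with Smooth Priors.** When values have a density, the auctioneer cannot place offers just below them, and each bid carries only a noisy signal. In Section 4 we show that this signal still suffices to beat Myerson's revenue. For two uniform bidders, revenue rises from $5/12$ to nearly $79/180$. For a fixed price resolution, the folk theorem survives with an error exponentially small in $n$.

We also determine how large the gain can be. Let $\Gamma$ be the sum of the expected values divided by Myerson's revenue. For independent values with non-increasing densities, no oblivious schedule of truthful auctions gains more than a factor $(1+\ln\Gamma)^{n-1}$ against multiplicative weights. Our auctions match this order on regular priors. For two bidders they match the leading constant too.

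**The Value of Randomization.** All of these guarantees are achieved deterministically when $n\ge3$. With two bidders, no deterministic truthful auction guarantees more than twice Myerson's revenue, up to one grid step. Randomized auctions can therefore be better than *all* deterministic truthful auctions by an unbounded factor.

**A Non-Asymptotic Guarantee.** The constructions above use very large grids. In Section 5 we show that this is avoidable when there are at least logarithmically many bidders using multiplicative weights. A deterministic truthful auction on a grid of polynomial size extracts the welfare up to $\varepsilon$ within polynomially many rounds.

### 1.2 Related Work

The closest works are Kolumbus and Nisan (2022) and Aggarwal et al. (2024). The former observed that the winner of a second-price auction ends up bidding uniformly between the two values. Our construction turns this observation into a design tool. From the latter we take the idea of teaching bidders through rare offers. Our offers are the steps of their staircase auction, with some steps removed depending on the opposing bids. Their impossibility theorem concerns two bidders and exactly truthful bids, so it is consistent with our results.

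Braverman et al. (2018) and Cai et al. (2023) extract the full welfare from mean-based bidders whose values are redrawn in each round. Their auctions are not truthful, change over time, and rely on overbidding. In that model, suitable learning algorithms hold the auctioneer to Myerson's revenue (Braverman et al., 2018; Kumar et al., 2024; Zhao, 2026). We show that with persistent values, bidders can lose their whole surplus in a fixed truthful auction without overbidding and with vanishing swap regret.

Crémer and McLean (1988) extract the surplus by exploiting correlated values. Here values may be independent, and the learning process creates the correlation. Cross-checking the reports of three agents goes back to Maskin (1999), and eliciting types with small-probability lotteries appears in Abreu and Matsushima (1992). Banerjee et al. (2025) implement Maskin-monotonic rules in correlated equilibrium, and hence for regret-matching agents. These implementation results allow general message spaces and do not require dominant strategies.

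Saijo et al. (2007) study unwanted equilibria of truthful mechanisms. Velez and Brown (2026) study which of them survive payoff-monotone behavior, which includes a static version of our symmetry assumption. Both ask when the truthful outcome is protected, while we ask which other outcomes can be forced. Using opposing bids in place of coins appears in the derandomization of digital-goods auctions by Aggarwal et al. (2005). Our upper bound uses a discrete form of the maximal inequality of Hardy and Littlewood (1930).

## 2 Model

One item is sold to $n\ge2$ bidders in each of $T$ rounds. Bidder $i$ has a persistent value $v_i$ in $B_\Delta=\{0,1/\Delta,\dots,1\}$. An auction maps bids $b\in B_\Delta^n$ to allocation probabilities $x_i(b)$, which sum to at most one, and to payments $p_i(b)\ge0$. It is *deterministic* if $x_i(b)\in\{0,1\}$ always. It is *truthful* if
$$v_i\,x_i(v_i,b_{-i})-p_i(v_i,b_{-i})\ \ge\ \max\{0,\ v_i\,x_i(b)-p_i(b)\}\qquad\text{for all } i,v_i,b.$$

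An *offer auction* offers each bidder $i$ a price $z_i(b_{-i})\in(0,\infty]$, where $\infty$ means no offer. The bidder wins and pays this price exactly when $b_i>z_i(b_{-i})$. The prices must be such that at most one bidder ever wins. Offer auctions are deterministic and truthful, and lotteries over them are truthful.

Bidder $i$ uses only *admissible* bids, meaning those at most $v_i$. After round $t$ it observes the expected utility $u_i^t(b)$ of each admissible bid $b$ against that round's opposing bids. Given the history, the bids in a round are independent. Truthful bidding is optimal in every round, so the expected regret is a sum of non-negative terms:
$$R_i(T)=\mathbf E\sum_{t=1}^T\big(u_i^t(v_i)-u_i^t(b_i^t)\big).$$

A *no-regret* algorithm guarantees $R_i(T)=o(T)$. An algorithm is *mean-based* if, for some $\delta_T=o(1)$, a bid that trails another by more than $\delta_TT$ in cumulative utility is played with probability at most $\delta_T$. Multiplicative Weights Update (MWU) with rate $\eta$ plays $b$ with probability proportional to $\exp(\eta\sum_{t'<t}u_i^{t'}(b))$.

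**Definition 2.1 (Symmetric Algorithm).** An algorithm is *symmetric* if, given any history, it assigns equal probability to any two admissible bids that had equal utilities in each earlier round.

Examples are MWU with any rate, regret matching, and follow-the-regularized-leader with a strictly convex permutation-invariant regularizer. The no-swap-regret algorithm of Blum and Mansour (2007) built on MWU is also symmetric, since it plays a mixture of MWU distributions that each treat the two bids equally. Different bidders may use different algorithms. Some assumption beyond no regret is necessary for our results, because a bidder who always bids its value has no regret in a truthful auction.

Given a prior, let $\mathrm{Wel}=\mathbf E\max_i v_i$. Let $\mathrm{Mye}$ be the largest expected revenue of a truthful auction under truthful bids. The *guaranteed revenue* of an auction $A$ is
$$\mathrm{Rev}(A)=\inf\ \liminf_{T\to\infty}\ \frac1T\,\mathbf E[\text{total revenue of } A],$$
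where the infimum is over symmetric no-regret algorithms. A prior is *rounded from* a density $f$ on $[0,1]^n$ if it draws $V\sim f$ and rounds each coordinate down to $B_\Delta$.

All proofs appear in the appendix.

## 3 Steering Learners with Truthful Auctions

We first show how to write information about the opponents into each bidder's bids. This requires a coarse partition of $[0,1]$ and a sequence of fine ones.

A *ladder* is a list of rational *rungs* $0=\ell_0<\dots<\ell_M=1$. The *cell* of $b$ is $c(b)=\min\{k\ge1:b\le\ell_k\}$, and we apply $c$ to vectors coordinatewise. Let $N_0$ be a common denominator of the rungs. Fix integers $K\ge2$ and $S\ge1$, and put $N_s=N_0K^s$. The *level-$s$ blocks* are the intervals $[0,1/N_s]$, $(1/N_s,2/N_s]$, and so on. Let $J_s(v)$ be the part of the level-$s$ block of $v$ that lies in $[0,v]$.

A *code* consists of functions $\sigma_j:[M]^{n-1}\to[S]$, one for each bidder. It is *monotone* if these functions are non-decreasing in every coordinate. The code assigns bidder $j$ the level $s_j=\sigma_j(c(v_{-j}))$, and we define
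$$\mathrm{Box}(v)=B_\Delta^n\cap\prod_{j=1}^nJ_{s_j}(v_j).$$
In this box, each bid lies in the cell of its value and within $1/N_1$ of that value. The amount of shading depends on the opponents' values.

**Theorem 3.1 (Steering).** *Fix a monotone code, an offer auction $A$ whose finite prices are rungs, and $\varepsilon\in(0,1)$. There is a lottery $A'$ over offer auctions such that, for every $v$ and all symmetric no-regret algorithms:*

1. *In every round, with probability at least $1-\varepsilon$, the outcome of $A'$ equals the outcome of $A$ on the submitted bids.*
2. *As $T\to\infty$, the bid profile in a uniformly random round converges in total variation to the uniform distribution on $\mathrm{Box}(v)$. If the algorithms are also mean-based, so does the bid profile in round $T$.*

*Let $Q=\lceil6nN_S/\varepsilon\rceil$. If $n\ge3$ and $\Delta\ge QN_S$, a single offer auction $A'$ has both properties at every $v$ for which $J_S(v_1)$, $J_S(v_2)$ and $J_S(v_3)$ each contain at least $Q$ grid points.*

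Monotonicity makes the theorem insensitive to learning rates. An opponent that has not yet learned can only bid too low, and this triggers only coarser offers. The bids in $J_{s_j}(v_j)$ are therefore tied in every round, from the first one on.

Already for $S=1$, the theorem gives deterministic auctions in which all of $n\ge3$ bidders converge to bids within $1/N_1$ of their values. Larger codes give much more. Let $\mathcal V\subset(0,1]$ be a finite set of rational values.

**Definition 3.2 (Targets).** A *target* assigns to each $v\in\mathcal V^n$ either no sale, or a winner $i(v)$ and a rational price $z(v)\in(0,v_{i(v)})$. An auction on $B_\Delta\supseteq\mathcal V$ *$\varepsilon$-implements* the target if, for every $v\in\mathcal V^n$ and all symmetric no-regret algorithms, the expected fraction of rounds with exactly this outcome is at least $1-\varepsilon-o(1)$. For $n=2$, a *crossing* is a pair $v,v'$ with
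$$i(v)=1,\qquad i(v')=2,\qquad v_1'>z(v),\qquad v_2>z(v').$$

**Theorem 3.3 (Folk Theorem).**

1. *For $n\ge3$, every target can be $\varepsilon$-implemented, for every $\varepsilon>0$, by a deterministic truthful auction on some grid.*
2. *For $n=2$, a target can be $\varepsilon$-implemented for every $\varepsilon>0$ by a lottery over deterministic truthful auctions on some grid if and only if it has no crossing.*

For example, with three bidders, a truthful auction can almost always sell to the bidder with the lowest value. The most profitable target gives the following.

**Corollary 3.4 (Full Welfare Extraction).** *For every $n\ge2$, $\mathcal V$ and $\varepsilon>0$, there is a truthful auction on some grid, deterministic if $n\ge3$, whose expected average revenue is at least $\max_iv_i-\varepsilon-o(1)$ for every $v\in\mathcal V^n$ and all symmetric no-regret algorithms.*

## 4 Revenue with Smooth Priors: The Asymptotic Case

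In Theorem 3.3 the possible values are sparse in the bid grid. We now let them fill it.

A smoothly distributed value is nearly uniform within its level-$s$ block. A uniform bid from $J_s(v)$ therefore has a relative position in that block with density $-\ln u$ on $(0,1]$. When $K$ is large, its positions in the blocks of the other levels are nearly uniform. Each opposing bid is thus a noisy signal of a bidder's value, and the auctioneer can choose a price by maximum likelihood.

**Theorem 4.1 (Revenue from Smooth Priors).** *Fix $n\ge2$, a density $f$ on $[0,1]^n$, a ladder with $M\ge2$ cells, and $\varepsilon>0$. For all large $\Delta$, under the prior rounded from $f$, some truthful auction $A$, deterministic if $n\ge3$, satisfies*
$$\mathrm{Rev}(A)\ \ge\ \rho_{n,M}\cdot\mathbf E\big[\ell_{c(\max_iV_i)-1}\big]-\varepsilon,\qquad \rho_{n,M}=\frac1M\,\mathbf E\max_{m\in[M]}\prod_{j=1}^{n-1}X_{jm}.$$
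*Here the $X_{jm}$ are independent exponential variables with mean one. Moreover, $\rho_{n,M}\ge1-M(\pi/4)^{n-1}$.*

The expectation multiplying $\rho_{n,M}$ is the welfare rounded down to the ladder. Hence $O(\log(M/\varepsilon))$ bidders suffice to collect almost all of it. The same signals give a folk theorem.

**Proposition 4.2 (Folk Theorem for Smooth Priors).** *In the setting of Theorem 4.1, let $n\ge3$. Assign to each $w\in[M]^n$ either no sale, or a winner $i$ and a price $\ell_k$ with $1\le k<w_i$. For all large $\Delta$, some deterministic truthful auction produces the outcome assigned to $c(v)$ in an expected fraction at least $1-n^2M^2(\pi/4)^{n-2}-\varepsilon-o(1)$ of the rounds, for all symmetric no-regret algorithms.*

Even a single opponent's signal is sometimes strong enough to justify raising the reserve price.

**Proposition 4.3 (Myerson's Revenue Is Not Optimal).** *Let $n\ge2$ values be rounded from independent draws of a regular distribution with a positive continuous density on $[0,1]$. There is $\kappa>0$ such that, for all large $\Delta$, some truthful auction $A$, deterministic if $n\ge3$, has $\mathrm{Rev}(A)\ge\mathrm{Mye}+\kappa$. For two uniform bidders, any revenue below $5/12+1/45=79/180$ can be guaranteed for large $\Delta$.*

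Next we show that smoothness limits the gain. In a truthful auction, MWU plays higher admissible bids at least as often as lower ones. A maximal inequality then bounds how strongly its bids can concentrate on a small set. Define
$$\Gamma=\frac{\sum_i\mathbf E v_i}{\mathrm{Mye}}.$$

**Theorem 4.4 (The Largest Possible Gain).**

1. *Suppose the values are independent and have non-increasing probability mass functions on $B_\Delta$. If the bidders use MWU with any rates, then in every round of every oblivious schedule of truthful auctions, the expected revenue is at most $(1+\ln\Gamma)^{n-1}\,\mathrm{Mye}$.*
2. *For each fixed $n\ge2$, there is a sequence of regular i.i.d. priors of this kind with $\Gamma\to\infty$, and truthful auctions $A$, deterministic if $n\ge3$, with*
$$\mathrm{Rev}(A)\ge(1-o(1))\Big(\frac{\ln\Gamma}{n-1}\Big)^{n-1}\mathrm{Mye}.$$

For two bidders, both bounds are $(1+o(1))\ln\Gamma\cdot\mathrm{Mye}$. In this case randomization is essential. A deterministic auction cannot keep making profitable offers to both bidders, so one of them can forget what it has learned at no cost.

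**Theorem 4.5 (Two Bidders Require Randomization).** *There is a pair of symmetric, mean-based, no-regret algorithms against which every deterministic truthful auction has expected average revenue at most $2\,\mathrm{Mye}+1/\Delta+o(1)$, for every prior with independent values. Consequently, for two bidders with regular i.i.d. values, the ratio between the best guaranteed revenues of randomized and deterministic truthful auctions is unbounded.*

## 5 Welfare Extraction in the Finite Time Horizon Setting

The codes used so far spend one level on each message, which makes the grid exponentially large in the number of messages. An error-correcting code spread over the bidders needs only two levels. Such a code is not monotone, so early mistakes by the opponents can break the ties on which we rely. For MWU we control this effect by making the fine offers much rarer than the coarse ones.

**Theorem 5.1 (Polynomial Grid and Horizon).** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1/2)$, $L\ge1$ and $n\ge\max\{3,C\ln(1/\varepsilon)\}$. There are $\Delta\le\mathrm{poly}(n,L,1/\varepsilon)$ and a deterministic truthful auction on $B_\Delta$ with the guarantee below. If the values are independent and rounded from $L$-Lipschitz densities on $[0,1]$, and all bidders use MWU with rate $\sqrt{\ln\Delta/T}$, then the expected total revenue is at least*
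$$(\mathrm{Wel}-\varepsilon)\,T-\mathrm{poly}(n,L,1/\varepsilon)\sqrt T.$$
*The auction depends neither on $T$ nor on the densities.*

## 6 Conclusion

Truthfulness says that a bidder cannot gain by changing its current bid. It does not stop that bidder's past bids from being stored by the other learners and used to set its price. With three or more bidders, this lets a deterministic truthful auction approximate any individually rational target. Users could respond by misreporting values to their algorithms. Indeed, by Myerson's theorem, any auction that earns more than $\mathrm{Mye}$ from independent values gives some user a reason to do so.

We leave open the exact optimal revenue for a given smooth prior, the case of bandit feedback, and the power of deterministic auctions against two MWU bidders with equal rates.

## A Omitted Details from Section 3

**Claim A.1.** *In a truthful auction with the opposing bids fixed, a bidder's payment is non-decreasing in its bid. Its utility is non-negative and non-decreasing on its admissible bids. Hence the probabilities of MWU are non-decreasing on the admissible bids in every round.*

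*Proof.* For $b<b'$, truthfulness at the values $b$ and $b'$ gives
$$b\,(x(b')-x(b))\ \le\ p(b')-p(b)\ \le\ b'\,(x(b')-x(b)).\tag{1}$$
So $x$ and $p$ are non-decreasing. If $b'\le v$, raising the bid from $b$ to $b'$ gains at least $(v-b')(x(b')-x(b))\ge0$. Finally, $vx(b)-p(b)\ge bx(b)-p(b)\ge0$ for $b\le v$. ∎

**Proof of Theorem 3.1.**

*Construction.* For each bidder $j$ and each $z\in\{1/N_S,2/N_S,\dots,1\}$, define an offer auction called the *lesson* $(j,z)$. It offers bidder $j$ the price $z$ if $z$ is a multiple of $1/N_{\sigma_j(c(b_{-j}))}$. It makes no other offers.

Assign one residue modulo $Q$ to each of the $nN_S$ lessons, and assign all remaining residues to $A$. The randomized auction draws a uniform residue, and all bidders *face* the auction assigned to it.

For the deterministic auction, let the *label* of a bid $b$ be the auction assigned to $\Delta b\bmod Q$. If all bidders in $\{1,2,3\}\setminus\{i\}$ have the same label, bidder $i$ faces that auction and receives the offer it makes. Otherwise $i$ receives no offer. This price depends only on $b_{-i}$. For any two bidders with offers, some member of $\{1,2,3\}$ differs from both, so they face the same auction. Hence at most one of them wins, and $A'$ is an offer auction.

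*Ties.* Since nobody overbids and the code is monotone, $\sigma_j(c(b_{-j}))\le s_j$ in every round. Every price offered to $j$ is therefore a positive multiple of $1/N_{s_j}$. Such a price is accepted by all bids in a level-$s_j$ block or by none. By symmetry, given any history, bidder $j$ plays all admissible bids in such a block with equal probability. The same then holds for level-$S$ blocks.

*Labels.* Consider the deterministic auction. Condition on the history and on the level-$S$ blocks of the current bids. The bids of bidders $1,2,3$ are independent, and each is uniform on at least $Q$ consecutive grid points. Each of them thus has any given residue with probability between $1/(2Q)$ and $2/Q$.

All three labels equal $A$ except with probability at most $6nN_S/Q\le\varepsilon$, which proves property 1. Moreover, even after conditioning on $b_j$, bidder $j$ faces any given lesson with probability at least $(2Q)^{-3}$. Both conclusions are immediate for the randomized auction.

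*Convergence.* Let $\gamma=(2Q)^{-3}/(\Delta N_S)$. A positive multiple $z<v_j$ of $1/N_S$ satisfies $v_j-z\ge1/(\Delta N_S)$, and rejecting it adds $v_j-z$ to the regret. Hence
$$R_j(T)\ \ge\ \gamma\sum_{t=1}^T\Pr\big[\,b_j^t\le z\text{ and } z\text{ is a multiple of }1/N_{\sigma_j(c(b^t_{-j}))}\big].\tag{2}$$

Call round $t$ *bad* if $c(b^t)\ne c(v)$. If $c(v_j)\ge2$, apply (2) to $z=\ell_{c(v_j)-1}$, which is a multiple of every $1/N_s$. A bidder with $c(v_j)=1$ always bids in its cell. So the expected number of bad rounds is at most $\sum_jR_j(T)/\gamma$.

Next apply (2) to the left endpoint of $J_{s_j}(v_j)$, if it is positive. In a round that is not bad, this endpoint satisfies the divisibility condition. So the expected number of rounds that are not bad and have $b_j^t\notin J_{s_j}(v_j)$ is at most $R_j(T)/\gamma$. Altogether,
$$\frac1T\sum_{t=1}^T\Pr[b^t\notin\mathrm{Box}(v)]\ \le\ \frac{2}{\gamma T}\sum_jR_j(T)=o(1).\tag{3}$$
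By the ties and conditional independence, all points of $\mathrm{Box}(v)$ are equally likely in each round. The left side of (3) is therefore the total variation distance in property 2.

Finally, fix an admissible bid $b\notin J_{s_j}(v_j)$. Given the history, the gap $u_j^t(v_j)-u_j^t(b)\in[0,1]$ has expectation at least $\gamma$ times the conditional probability that round $t$ is not bad. The expected number of bad rounds is $o(T)$. By the inequalities of Markov and Azuma, the cumulative gap before round $T$ exceeds $\gamma T/2$ with probability $1-o(1)$. A mean-based algorithm thus plays $b$ in round $T$ with probability $o(1)$. This proves the claim about the last round. ∎

**Proof of Theorem 3.3.**

*Sufficiency.* Take a ladder containing $\mathcal V$ and all target prices. Let $S=M^{n-1}$, and let $\sigma_j$ be the lexicographic rank on $[M]^{n-1}$, which is a monotone bijection. Take $K\ge n/\varepsilon$ and $\Delta=QN_S$. Every value is a rung, so $J_s(v_j)$ is a whole block and the condition of Theorem 3.1 holds.

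The *depth* of a bid $b$ is the largest $s\in[S]$ with $b\in J_s(\ell_{c(b)})$, if one exists. A bid $b_j$ of depth $s$ *names* the profile of rungs whose $j$-th index is $c(b_j)$ and whose other indices are $\sigma_j^{-1}(s)$. A uniform grid point of $J_s(v_j)$ has depth $s$ with probability at least $1-1/K$. Thus, under the uniform distribution on $\mathrm{Box}(v)$, all bids name $v$ with probability at least $1-\varepsilon$.

Let $A$ offer bidder $i$ the price $z(v)$ if all its opponents name the same $v\in\mathcal V^n$ and $i(v)=i$. Otherwise it makes no offer to $i$.

If $n\ge3$, any two bidders share an opponent, so at most one receives an offer. If $n=2$, suppose both bidders win, with $b_2$ naming $v$ and $b_1$ naming $v'$. Then $v_1'\ge b_1>z(v)$ and $v_2\ge b_2>z(v')$, which is a crossing. So in both parts of the theorem $A$ is an offer auction.

When all bids name $v$, the winner's bid exceeds every rung below its value, and $A$ produces the target outcome. Theorem 3.1 now gives an auction that $2\varepsilon$-implements the target.

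*Necessity for $n=2$.* Let $v,v'$ be a crossing, and put $\delta=(v_1'-z(v))(v_2-z(v'))/4$. Suppose a lottery $\varepsilon$-implements the target with $2\varepsilon<\delta$. Let the bidders use MWU with rate $1/\sqrt T$. Independently draw the bids $\beta$ of a uniformly random round at $v$, the bids $\beta'$ of a uniformly random round at $v'$, and an auction $D$ from the lottery.

With probability at least $1-2\varepsilon-o(1)$, the auction $D$ sells to bidder 1 at price $z(v)$ on $\beta$ and to bidder 2 at price $z(v')$ on $\beta'$. By Claim A.1, an MWU bidder with value $y$ bids above $z<y$ with probability at least $(y-z)/2$. So with probability at least $\delta$ we have $\beta_1'>z(v)$ and $\beta_2>z(v')$.

For large $T$ these events occur together with positive probability. Truthfulness of $D$ then forces both bidders to win on the bids $(\beta_1',\beta_2)$, a contradiction. ∎

**Proof of Corollary 3.4.** Let the target sell to the first bidder with the highest value at price $\max_iv_i-\delta$. Here $\delta>0$ is rational and smaller than $\varepsilon/2$, than $\min\mathcal V$, and than all gaps in $\mathcal V$. For $n=2$, a crossing would give $v_1'\ge v_1\ge v_2\ge v_2'>v_1'$, which is impossible. Apply Theorem 3.3 with error $\varepsilon/2$. ∎

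## B Omitted Details from Section 4

The level-$s$ *phase* of $b$ is $N_sb-\lceil N_sb\rceil+1\in(0,1]$. Its *score* $e_s(b)$ is minus the natural logarithm of this phase.

We compare cells and scores with the following *ideal experiment*. Draw $V\sim f$ and put $w=c(V)$. Given $w$, draw independent variables $X_{js}$ for $j\in[n]$ and $s\in[S]$. The density of $X_{js}$ on $[0,\infty)$ is $xe^{-x}$ if $s=\sigma_j(w_{-j})$, and $e^{-x}$ otherwise.

**Lemma B.1 (Signals).** *Fix $f$, a ladder, a code and $\varepsilon>0$. Let $g(w,X)$ be bounded and, for each $w$, continuous outside a Lebesgue-null set. There are $N_0$ and $K$ such that the following holds for all large $\Delta$. If $v$ is rounded from $f$ and $b$ is uniform on $\mathrm{Box}(v)$, then*
$$\big|\mathbf E\,g\big(c(b),(e_s(b_j))_{j,s}\big)-\mathbf E\,g(w,X)\big|\le\varepsilon.$$

*Proof.* Integration of $g$ is weakly continuous at the ideal law. It therefore suffices to bring the law of the cells and scores arbitrarily close to the ideal law in a metric for weak convergence.

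Fix $N_0$ and $K$, and let $\Delta\to\infty$. The law converges weakly to that of the continuous experiment in which $V\sim f$ and each bid is uniform on the real interval $J_{s_j}(V_j)$. This holds because, almost surely, no value or bid in that experiment is a block endpoint.

Replace $f$ by its average on each product of level-$0$ blocks. This leaves the law of $w$ unchanged. It changes the continuous experiment by a total variation distance that tends to zero as $N_0\to\infty$, uniformly in $K$.

Now condition on the level-$0$ blocks. The levels $s_j$ are fixed, and the values are independent and uniform in their blocks. The level-$s_j$ phase of bid $j$ is a product of two independent uniform variables, so it has density $-\ln u$. It is independent of which level-$s_j$ block contains the bid. Hence the bid has density $e_{s_j}$ relative to the uniform distribution on its level-$0$ block.

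Under that uniform distribution, the phases at levels $1,\dots,S$ are determined to within $1/K$ by distinct base-$K$ digits of the level-$0$ phase. These digits are independent and uniform. As $K\to\infty$, the scores therefore converge jointly to independent exponential variables. Each score is exactly exponential for every $K$, so $e_{s_j}$ is uniformly integrable. We may thus pass to the limit after weighting by $e_{s_j}$, which gives the ideal law. ∎

For fixed $N_S$ and $Q$, the condition on $v$ in Theorem 3.1 holds with probability tending to one as $\Delta\to\infty$. Also, $c(b)=c(v)$ on $\mathrm{Box}(v)$. By Theorem 3.1 and Lemma B.1, it suffices in the next three proofs to give a monotone code and an offer auction with rung prices, and to analyze them in the ideal experiment. The auctions compare distinct monomials in the scores, so the continuity condition holds.

We use one bound repeatedly. Let $I$ be a set of bidders, and let $s_j'\ne s_j$ for each $j\in I$. By Markov's inequality and $\int_0^\infty\sqrt x\,e^{-x}dx=\sqrt\pi/2$,
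$$\Pr\Big[\prod_{j\in I}X_{js_j'}\ge\prod_{j\in I}X_{js_j}\Big]\ \le\ \prod_{j\in I}\mathbf E\sqrt{X_{js_j'}/X_{js_j}}\ =\ (\pi/4)^{|I|}.\tag{4}$$

**Proof of Theorem 4.1.** Let $S=M$, and let $\sigma_j$ be the largest opposing cell. For bidder $i$, let $m_i$ be the least maximizer over $m\in[M]$ of $\Lambda_m=\prod_{j\ne i}e_m(b_j)$. Let $k_i$ be the largest of the numbers $c(b_j)+1$ for $j<i$ and $c(b_j)$ for $j>i$. Offer bidder $i$ the price
$$\ell_{k-1},\qquad k=\max\{m_i,k_i,2\}.\tag{5}$$
Only the first bidder in the highest cell has $c(b_i)\ge k_i$, so this is an offer auction.

Let $i$ be that bidder and $m$ its cell. If $m_i=m$, the revenue is $\ell_{m-1}$. Every opponent of $i$ has level $m$, so the opponents' scores have density $\Lambda_m$ relative to independent exponential variables. Taking expectations under the latter and using symmetry,
$$\Pr[m_i=m\mid w]=\mathbf E\big[\Lambda_m\mathbf 1\{\Lambda_m=\max_{m'}\Lambda_{m'}\}\big]=\frac1M\,\mathbf E\max_{m'}\Lambda_{m'}=\rho_{n,M}.$$
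This proves the revenue bound. The bound on $\rho_{n,M}$ follows from (4) and a union bound over $m'\ne m$. ∎

**Proof of Proposition 4.2.** Use the lexicographic code. Say that a pair $\{i,k\}$ *selects* $w'$ if $w'$ is the unique maximizer of
$$\prod_{j\ne i,k}e_{\sigma_j(w'_{-j})}(b_j)$$
among the $M^2$ cell profiles that agree with $c(b)$ outside $\{i,k\}$. This depends on neither $b_i$ nor $b_k$.

Offer bidder $i$ the price assigned to $w'$ if every pair containing $i$ selects $w'$ and $i$ is the winner assigned to $w'$. Two bidders cannot both receive offers, because their pair selects at most one profile.

For any $j\ne i,k$, a wrong candidate $w'$ has $\sigma_j(w'_{-j})\ne\sigma_j(w_{-j})$. By (4), all pairs select the true profile $w$ except with probability at most $n^2M^2(\pi/4)^{n-2}$. In that case the assigned outcome occurs. ∎

**Proof of Proposition 4.3.** Let $F$ be the distribution and $r^*\in(0,1)$ a monopoly price. By Myerson's theorem, the second-price auction with reserve $r^*$ is optimal for $F$ under truthful bids. Its revenue is at least $\mathrm{Mye}$. Indeed, by (1), a truthful auction on the grid charges at most the Myerson payments for the same allocation rule applied to rounded-down continuous bids.

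Fix a rational $h\in(r^*,1)$. Take a ladder containing $h$ and a rational $r<h$ close to $r^*$. The auction that offers $\max\{r,\ell_{k_i-1}\}$ has revenue tending to the continuous optimum as $r\to r^*$ and the ladder becomes fine. It offers exactly $r$ when all opponents bid at most $r$.

Let $\sigma_j=2$ if some opposing cell lies above $h$, and $\sigma_j=1$ otherwise. Put
$$a=(h-r)(1-F(h)),\qquad a'=r\,(F(h)-F(r)).$$
Let $j$ be the first opponent of $i$. Raise the price of $i$ from $r$ to $h$ when all its opponents bid at most $r$ and $a\,e_2(b_j)>a'e_1(b_j)$. Raising prices preserves feasibility.

When all opponents have values at most $r$, bidder $j$ has level 2 exactly when $V_i>h$. The raise gains $h-r$ if $V_i>h$ and loses $r$ if $r<V_i\le h$. With independent exponential variables $X_1,X_2$, the total expected gain is therefore
$$nF(r)^{n-1}\,\mathbf E(aX_2-a'X_1)^+=nF(r)^{n-1}\frac{a^2}{a+a'}.$$
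This stays bounded away from zero as $r\to r^*$ and the ladder becomes fine.

For two uniform bidders, take $r=1/2$ and $h=2/3$. Then $a=1/18$ and $a'=1/12$, and the gain is $1/45$. ∎

For $g:B_\Delta\to[0,1]$, let $\mathcal Mg(y)$ be the largest average of $g$ over a grid interval with right endpoint $y$. Let $\psi(x)=x\ln(e/x)$, with $\psi(0)=0$. This function is concave and increasing on $[0,1]$, and $x\le\psi(x)\le1$ there.

**Lemma B.2 (Maximal Inequality).** *If $y$ has a non-increasing mass function $\mu$ on $B_\Delta$, then $\mathbf E\,\mathcal Mg(y)\le\psi(\mathbf E\,g(y))$.*

*Proof.* Fix $\lambda>0$. Take the largest point where $\mathcal Mg>\lambda$, and the shortest interval $I$ ending there on which $g$ has average above $\lambda$. Every proper final segment of $I$ has average at most $\lambda$, so every initial segment has average above $\lambda$. Since $\mu$ is non-increasing, summation by parts gives $\sum_{y\in I}\mu(y)(g(y)-\lambda)\ge0$.

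Repeating to the left of $I$ covers $\{\mathcal Mg>\lambda\}$ with disjoint intervals of this kind. Hence $\Pr[\mathcal Mg>\lambda]\le\min\{1,\mathbf Eg/\lambda\}$. Integrating over $\lambda\in(0,1]$ gives the lemma. ∎

**Proof of Theorem 4.4.**

*Upper bound.* Fix a round, its auction, a bidder $i$ and a value $v_i>0$. A bidder with value zero pays nothing. Put $g(b_{-i})=p_i(v_i,b_{-i})/v_i\in[0,1]$. By Claim A.1, bidder $i$ pays at most $v_i\,g(b_{-i})$.

Given $v$ and the history, the opposing bids are independent. By Claim A.1, each is a mixture of uniform distributions on intervals ending at that bidder's value. The conditional expectation of $g(b_{-i})$ is thus at most $g^*(v_{-i})$, where $g^*$ is obtained by applying $\mathcal M$ in each coordinate in turn. This bound does not depend on the history.

Let $\Psi$ be the $(n-1)$-fold iterate of $\psi$, which is concave and increasing. Lemma B.2 and Jensen's inequality, applied one coordinate at a time, give $\mathbf E\,g^*(v_{-i})\le\Psi(\mathbf E\,g(v_{-i}))$.

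Write $P_i(v_i)=\mathbf E_{v_{-i}}p_i(v)$, so that $\sum_i\mathbf EP_i(v_i)\le\mathrm{Mye}$. By Jensen's inequality with weights proportional to $v_i$, the expected revenue is at most
$$\sum_i\mathbf E\Big[v_i\,\Psi\Big(\frac{P_i(v_i)}{v_i}\Big)\Big]\ \le\ \Big(\sum_i\mathbf Ev_i\Big)\Psi(1/\Gamma)\ \le\ (1+\ln\Gamma)^{n-1}\,\mathrm{Mye}.$$
The last step uses $\psi(x)\le x(1+\ln\Gamma)$ for $x\ge1/\Gamma$.

*Lower bound.* For $H\to\infty$, define $F$ on $[0,1]$ by
$$1-F(y)=\frac{1-y}{1+Hy}.$$
Its density $(1+H)/(1+Hy)^2$ is decreasing, and its virtual value $(Hy^2+2y-1)/(1+H)$ is increasing. The rounded prior has a non-increasing mass function. It is also regular, since each discrete virtual value is an average of the continuous one over a grid step. We take $\Delta$ even and large in terms of $H$.

Since $y(1-F(y))\le1/H$, we have $\mathrm{Mye}\le n/H$. The price $1/2$ shows that $\mathrm{Mye}\ge1/(4+2H)$, and $\mathbf EV_i\le\ln(1+H)/H$. Hence $\ln\Gamma\le(1+o(1))\ln\ln H$.

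Let $r=\lceil\ln H\rceil$, $M=\lfloor\log_rH\rfloor$, and $\ell_k=r^{k-M}$ for $1\le k\le M$. For $1\le k<M$ we have $\ell_k\le1/r$ and $H\ell_k\ge r$. So $\Pr[\max_iV_i>\ell_k]=(1-o(1))\,n/(H\ell_k)$, uniformly in $k$, and
$$\mathbf E\,\ell_{c(\max_iV_i)-1}=\sum_{k=1}^{M-1}(\ell_k-\ell_{k-1})\Pr[\max_iV_i>\ell_k]=(1-o(1))\frac{nM}H.$$

Put $\theta=(\ln M-\ln\ln M)/(n-1)$. For each $m$, all $n-1$ variables $X_{jm}$ exceed $\theta$ with probability $(\ln M)/M$. This happens for some $m$ with probability at least $1-1/M$. Therefore $M\rho_{n,M}\ge(1-1/M)\theta^{n-1}$.

Since $\ln M=(1-o(1))\ln\ln H$, Theorem 4.1 with $\varepsilon=1/H^2$ gives
$$\mathrm{Rev}(A)\ \ge\ (1-o(1))\Big(\frac{\ln\ln H}{n-1}\Big)^{n-1}\frac nH.$$
This implies the claimed bound. It also shows that $\Gamma\to\infty$, because revenue is at most $\sum_i\mathbf Ev_i$. ∎

**Proof of Theorem 4.5.**

*The algorithms.* Let $\tau=\lceil\sqrt T\rceil$. Each algorithm bids uniformly from a current set, which evolves as follows.

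- For the first $\tau$ rounds it contains all admissible bids. It is then replaced by the set of bids with the largest cumulative utility.
- After round $2\tau$, bidder 1 returns to all admissible bids if every utility it observed in rounds $\tau+1,\dots,2\tau$ was zero.
- After round $3\tau$, bidder 2 does the same, based on rounds $2\tau+1,\dots,3\tau$.

If a bid in the current set ever trails the best bid by more than $3\tau$, the algorithm switches permanently to MWU with rate $1/\sqrt T$, with weights computed from the whole history.

These algorithms are symmetric and mean-based. Their regret before a switch is $O(\tau)$, because the current set is fixed after round $3\tau$. The usual potential argument for MWU bounds the further regret by $O(\sqrt T)$ for fixed $\Delta$.

*One bidder forgets.* Fix a deterministic truthful auction and $v$. Let $D_i$ be the set of admissible bids that earn as much as $v_i$ against every admissible opposing bid. Call bidder $i$ *active* if it can earn positive utility against some bid in $D_{-i}$.

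At most one bidder is active. Otherwise, let $b_2\in D_2$ and $b_1\in D_1$ be the two witnesses. By the definition of $D_i$, both bidders would earn positive utility at $(b_1,b_2)$, so both would win.

With probability $1-o(1)$, every bid in each current set is played in each of the first three periods of length $\tau$. Assume this happens. After round $\tau$, the current sets are $D_1$ and $D_2$.

If bidder 1 is active, it stays on $D_1$, while bidder 2 observes only zeros and returns to all admissible bids. If bidder 1 is not active, it returns to all admissible bids. Bidder 2 then either stays on $D_2$ or observes only zeros, and in the latter case $D_2$ already contains all its admissible bids.

So after round $3\tau$, one bidder $i$ bids in $D_i$. The other bidder $j$ is not active and bids uniformly on all admissible bids. No bid in a current set trails by more than $\tau$, so no switch to MWU occurs.

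*Revenue.* Bidder $j$ earns zero utility, so by individual rationality it can win only by bidding $v_j$. Its expected payment is at most $v_j/(\Delta v_j+1)\le1/\Delta$.

For $k\in\{1,2\}$, let $r_k(v)$ be the average of $p_k(v_k,b)$ over the admissible opposing bids $b$. By Claim A.1, bidder $i$ pays at most $r_i(v)\le r_1(v)+r_2(v)$ in expectation. Fixing the opposing bid yields a truthful auction for bidder $k$ alone. Independence of the values therefore gives $\mathbf E\,r_k(v)\le\mathrm{Mye}$, and the bound follows.

For the final statement, use the priors of Theorem 4.4 with $\Delta\ge H^2$, so that $1/\Delta=o(\mathrm{Mye})$. ∎

## C Omitted Details from Section 5

**Proof of Theorem 5.1.** It suffices to lose $O(\varepsilon)$ per round and then rescale $\varepsilon$. Let $M=\lceil1/\varepsilon\rceil$, $\ell_k=k/M$, $N_0=M\lceil nL\rceil$ and $K=S=2$. We will choose $\Delta$ to be a multiple of $N_2$.

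By the Lipschitz condition, we can change the prior by $O(nL/N_0)=O(\varepsilon)$ in total variation so that each value is non-zero and uniform on the non-zero grid points of its level-$0$ block. The values remain independent.

*The code.* Choose words $y(1),\dots,y(M)\in\{1,2\}^n$ such that, for all $m<m'$, the set
$$Z_{mm'}=\{j:y_j(m)=1,\ y_j(m')=2\}$$
has at least $n/5$ elements. By Hoeffding's inequality, random words fail with probability at most $M^2e^{-n/200}$, which is less than one when $C$ is large. Put $\sigma_j(w_{-j})=y_j(\max_{k\ne j}w_k)$.

*The auction $A$.* Call a bid *low* if it lies in the lower of the two level-$2$ blocks that make up its level-$1$ block. For bidder $i$ and $m<m'$, say that $m$ beats $m'$ if more than $5/8$ of the bids in $Z_{mm'}\setminus\{i\}$ are low. Otherwise $m'$ beats $m$. Let $m_i$ be the index that beats all others, or $1$ if there is none. The auction $A$ offers the prices (5).

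Suppose $b$ is uniform on $\mathrm{Box}(v)$, and condition on the level-$0$ blocks. The bids are independent. A bidder of level 2 is low with probability $1/2$, and a bidder of level 1 is low with probability at least $3/4$.

Let $i$ be the first bidder in the highest cell $m$. Each opponent $j$ has level $y_j(m)$. By Hoeffding's inequality, $m_i\ne m$ with probability at most $Me^{-(n/5-1)/32}\le\varepsilon$. Thus $A$ earns $\mathrm{Wel}-O(\varepsilon)$ on these bids.

*The auction $A'$.* Use the deterministic construction of Theorem 3.1 with a different assignment of residues. Each lesson $(j,z)$ in which $z$ is a rung receives $G\ge N_2$ residues. Every other lesson, which we call *fine*, receives one. Put
$$Q=12nM^2G,\qquad\Delta=MQN_2.$$

The condition on $v$ in Theorem 3.1 fails with probability at most $3/M$. Fix a $v$ that satisfies it. Bids in the same level-$2$ block are always tied, so the bounds on labels still hold. At most $2nMG$ residues belong to lessons, so $A'$ agrees with $A$ except with probability at most $1/M$. A bidder faces a given rung lesson with probability at least $\alpha=(24nM^2)^{-3}$, and a given fine lesson with probability at most $4/Q^2$.

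*Reaching the box.* For utilities in $[0,1]$ and at most $\Delta+1$ bids, the regret of MWU is at most $\ln(\Delta+1)/\eta+\eta T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For our rate, this is at most $3\ln\Delta/\eta=3\sqrt{T\ln\Delta}$.

The derivation of (3) used only the bounds on labels. So the expected number of rounds with bids outside $\mathrm{Box}(v)$ is at most $\mathrm{poly}(n,\Delta)\sqrt T$. Moreover, a rung below $v_j$ is at least $1/\Delta$ below it. The argument for (2), applied to the rung lessons, bounds the expected number of bad rounds by $3n\Delta\ln\Delta/(\alpha\eta)$.

*Uniformity in the box.* Two bids in $J_{s_j}(v_j)$ can earn different utilities only when the round is bad and $j$ faces one of its own fine lessons. Let $Y$ count the pairs of a round and a bidder for which this happens. Whether a round is bad is determined by the blocks of the bids, so
$$\eta\,\mathbf EY\ \le\ \frac{4nN_2}{Q^2}\cdot\frac{3n\Delta\ln\Delta}{\alpha}=\frac{12n^2MN_2^2\ln(MQN_2)}{\alpha Q}.$$
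Since $\alpha$ does not depend on $G$, some $G\le\mathrm{poly}(n,L,1/\varepsilon)$ makes this at most $\varepsilon$.

Let $Y_t\le Y$ be the count before round $t$. Given the history, the probabilities of any two points of $\mathrm{Box}(v)$ differ by a factor of at most $e^{\eta Y_t}$. Conditioned on lying in the box, the bids are therefore within total variation distance $1-e^{-\eta Y_t}\le\eta Y_t$ of uniform.

Summing all the losses over the $T$ rounds gives expected revenue at least
$$(\mathrm{Wel}-O(\varepsilon))\,T-\mathrm{poly}(n,L,1/\varepsilon)\sqrt T.\qquad∎$$
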